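# A Three-Variable Proof of the Exact Error Formula for Linear Discriminant Analysis in Stochastic Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the theorem of Zollanvari, Hua and Dougherty on the expected true error of univariate linear discriminant analysis (LDA) trained on two Gaussian processes. All the generality is retained: means and variances may change from point to point, and correlation is allowed within classes, between classes, and with the test point. The proof treats both classes at once and replaces the block-matrix calculation by three scalar products. The second moment then needs only one further covariance, and its derivation restores a term missing from the published formula. Short proofs are also given for the two results used to compare dependent with independent sampling.

**Keywords:** Linear discriminant analysis; Dependent sampling; Expected error; Gaussian processes; Orthant probabilities

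## 1. Introduction

Training points collected over time or space are often dependent, and dependence changes the error of the classifier built from them. For univariate LDA with Gaussian data, the change can be computed exactly at every sample size. This paper shortens that computation.

The question was raised in 1974 by Basu and Odell [1], who examined equicorrelated samples numerically. McLachlan [2], Tubbs [3], and Lawoko and McLachlan [4] then gave asymptotic results for particular correlation structures. In 2013, Zollanvari, Hua and Dougherty [5] found the exact expected error under an arbitrary Gaussian dependence structure. Their Theorem 1, on which their comparisons and time-series applications rest, is the result we reprove. We know of no proof of it in this generality other than theirs.

That proof has two parts. The first splits the error event according to the signs of the two factors of the discriminant. The second stacks the test point and all $n$ training points into a vector, introduces a $2\times(n+1)$ coefficient matrix and a nine-block covariance matrix, and leaves their multiplication to the reader. A similar calculation is required for the other class, and three more for the second moment.

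The sign split is built into the statement of the theorem, and we keep it. Our simplification is in the second part. We average before computing, so that only three random variables appear, and we label the sample means as belonging to the test point's own class or to the other class. The covariance formula for both classes is then read, term by term, from three scalar products. Since the original proof is short, the saving for the first moment is modest. It is larger for the second moment, where one variance identity replaces the three remaining matrix calculations.

The closest other work concerns independent sampling. Exact univariate results were obtained by John [6] and Hills [7], and the heteroskedastic formula appears in [8]. Working directly with sample means is classical in that setting. Recently, Bleakley and Ramdas [9] used the same sign argument for the nearest-neighbor rule with one independent training point per class. We claim neither device as new. Our point is that the fully dependent theorem needs nothing beyond a three-variable calculation of this kind.

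## 2. Linear Discriminant Analysis and True Error: Dependent Sampling

We begin with the model of [5].

**Definition 1.** The *Univariate Gaussian Dependent Sampling (UGDS) model* consists of two real processes $\{X_t^0\}$ and $\{X_t^1\}$, one for each class. Every finite collection of distinct variables from the two processes is jointly Gaussian with positive definite covariance matrix.

The training points of class $i$ are $X^i_{t_1},\dots,X^i_{t_{n_i}}$, and their average is $\overline X^i$. A test point of class $i$ is $X^i_{t_s}$, where $s>\max\{n_0,n_1\}$. LDA assigns $x$ to class 0 if $W(x)>0$ and to class 1 otherwise, where

$$
W(x)=(x-\overline X)(\overline X^0-\overline X^1),\qquad \overline X=\tfrac12(\overline X^0+\overline X^1). \tag{1}
$$

With class probabilities $\alpha^0_{t_s}$ and $\alpha^1_{t_s}$, the true error is defined, as in [5, (12)–(13)], by

$$
\varepsilon_{t_s}=\alpha^0_{t_s}\varepsilon^0_{t_s}+\alpha^1_{t_s}\varepsilon^1_{t_s},\qquad
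\varepsilon^i_{t_s}=P\big((-1)^iW(X^i_{t_s})\le0\;\big|\;\overline X^0,\overline X^1\big). \tag{2}
$$

Write $\mu^i_p=E[X^i_{t_p}]$ and $(\sigma^i_s)^2=\operatorname{Var}X^i_{t_s}$, and put

$$
\bar\mu=\frac1{n_0}\sum_{p=1}^{n_0}\mu^0_p+\frac1{n_1}\sum_{p=1}^{n_1}\mu^1_p,\qquad
\mu'=\frac1{n_0}\sum_{p=1}^{n_0}\mu^0_p-\frac1{n_1}\sum_{p=1}^{n_1}\mu^1_p .
$$

For $i,l\in\{0,1\}$, let $\Sigma^{il}$ be the matrix of covariances between the training points of classes $i$ and $l$. Let $\rho_s^{il}$ be the vector of covariances between $X^i_{t_s}$ and the training points of class $l$. With $S_A$ denoting the sum of the entries of $A$, their average entries are

$$
v_{il}=\frac{S_{\Sigma^{il}}}{n_in_l},\qquad r_{il}=\frac{S_{\rho_s^{il}}}{n_l}. \tag{3}
$$

Inequalities between vectors are read coordinate by coordinate.

## 3. Performance of LDA in the UGDS Model

### 3.1. Expected true error

The following is Theorem 1 of [5]. Our $Z^0$ and $Z^1$ are the vectors $Z_s^I$ and $Z_s^{II}$ of that paper, and substituting (3) gives its formulas (18)–(19).

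**Theorem 1.** *In the UGDS model,*

$$
E[\varepsilon_{t_s}]=\sum_{i=0}^1\alpha^i_{t_s}\big[P(Z^i<\mathbf 0)+P(Z^i\ge\mathbf 0)\big], \tag{4}
$$

*where*

$$
Z^i\sim N\left(\begin{bmatrix}\mu^i_s-\bar\mu/2\\ (-1)^{i+1}\mu'\end{bmatrix},\ \begin{bmatrix}z_i&c_i\\ c_i&d\end{bmatrix}\right) \tag{5}
$$

*and, with $j=1-i$,*

$$
\begin{aligned}
z_i&=(\sigma^i_s)^2-r_{ii}-r_{ij}+\tfrac14v_{ii}+\tfrac14v_{jj}+\tfrac12v_{01},\\
c_i&=-r_{ii}+r_{ij}+\tfrac12v_{ii}-\tfrac12v_{jj},\\
d&=v_{ii}+v_{jj}-2v_{01}.
\end{aligned} \tag{6}
$$

**Proof.** Given in the Appendix.

For a standard bivariate normal pair $(\xi,\eta)$ with correlation $\rho$, let

$$
L(h,k;\rho)=P(|\xi|<h,\ |\eta|<k).
$$

The comparisons with independent sampling in [5] use the next two results, which correspond to Corollary 2 and Lemma 3 there.

**Corollary 2.** *Suppose that the training and test points of each class share a common mean, that $\sigma_s^0=\sigma_s^1$ and $\alpha^0_{t_s}=\alpha^1_{t_s}=\frac12$, and that every $r_{il}$ is zero. Then*

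$$
E[\varepsilon_{t_s}]=\frac{1-L(h,k;\rho)}2,\qquad
h=\frac{|\mu'|}{2\sqrt{z_0}},\quad k=\frac{|\mu'|}{\sqrt d},\quad \rho=\frac{c_0}{\sqrt{z_0d}}. \tag{7}
$$

**Proof.** Given in the Appendix.

**Lemma 3.** *For $h,k>0$ and $|\rho|<1$, the function $L(h,k;\rho)$ is strictly increasing in $h$ and in $k$, and is a nondecreasing function of $|\rho|$.*

**Proof.** Given in the Appendix.

In [5], the corollary is obtained from a tabulated identity, and the lemma by differentiating in three parameters and integrating along a path in three cases. Our proofs use only symmetry and the overlap of two arcs. Monotonicity in $|\rho|$ is itself a case of a theorem of Šidák [10]. Conditioning on the radius, as we do, is a standard device for elliptically contoured distributions; see [11] for such inequalities.

### 3.2. Second moment of the true error

Let $C=(v_{il})$, the positive definite $2\times2$ covariance matrix of the sample means, and put

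$$
\kappa_{il}=\mathbf r_i\,C^{-1}\mathbf r_l^T,\qquad \mathbf r_i=[\,r_{i0}\ \ r_{i1}\,]. \tag{8}
$$

**Theorem 4.** *In the UGDS model,*

$$
E[\varepsilon_{t_s}^2]=\sum_{i,l=0}^1\alpha^i_{t_s}\alpha^l_{t_s}\big[P(Z^{il}<\mathbf 0)+P(Z^{il}\ge\mathbf 0)\big], \tag{9}
$$

*where, with $e=(-1)^{i+l}$,*

$$
Z^{il}\sim N\left(\begin{bmatrix}\mu^i_s-\bar\mu/2\\ (-1)^{i+1}\mu'\\ e(\mu^l_s-\bar\mu/2)\end{bmatrix},\
\begin{bmatrix}z_i&c_i&e\,q_{il}\\ c_i&d&c_l\\ e\,q_{il}&c_l&z_l\end{bmatrix}\right) \tag{10}
$$

*and*

$$
q_{il}=\tfrac12\big[z_i+z_l-(\sigma^i_s)^2-(\sigma^l_s)^2\big]+\kappa_{il}. \tag{11}
$$

**Proof.** Given in the Appendix.

Deleting $\kappa_{il}$ from (11) gives Theorem 6 of [5]. The two statements therefore agree whenever the test points are uncorrelated with the sample means. We follow [5] in introducing a second test point, but that paper takes the two test points to be independent. Squaring the conditional probability in (2) requires them to be independent *given the sample means*, and their covariance is then $\kappa_{il}$. Example 2 shows that this term cannot be dropped in general. The first moment is unaffected.

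## 4. Numerical Examples

### Example 1

In Corollary 2, suppose that $\mu'\ne0$, $v_{01}=0$ and $v_{00}=v_{11}=w$. Then $\rho=0$, $z_0=(\sigma_s^0)^2+w/2$ and $d=2w$. By Lemma 3, the expected error is strictly increasing in $w$.

For $n\ge2$ points per class with unit variance and common correlation $\gamma$, we have $w=(1+(n-1)\gamma)/n$. Thus positive correlation raises the error and negative correlation lowers it, as found in [5]. For instance, three points per class with $\gamma=-1/3$ give exactly the expected error of nine independent points per class.

### Example 2

Let $n_0=n_1=2$ and $\alpha^0_{t_s}=1$, and let the training points be independent $N(0,2)$ variables. Put $X^0_{t_s}=\overline X^0+N$, where $N$ is independent of them and is normal with mean zero and variance $3/2$. All means vanish, and

$$
(\sigma^0_s)^2=\tfrac52,\qquad z_0=d=2,\qquad c_0=-1,\qquad \kappa_{00}=1,\qquad q_{00}=\tfrac12 .
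$$

By Sheppard's formula [12], two centered jointly normal variables with correlation $\rho$ have opposite signs with probability $\arccos(\rho)/\pi$. Among three signs, either all agree or exactly two of the three pairs disagree. Theorems 1 and 4 therefore give

$$
E[\varepsilon_{t_s}]=\frac13,\qquad E[\varepsilon_{t_s}^2]=\frac13-\frac{\arccos(1/4)}{2\pi}\approx0.124 .
$$

Without $\kappa_{00}$, the correlation $1/4$ becomes $-1/4$ and the second moment becomes about $0.043$. This is impossible, since it is less than $E[\varepsilon_{t_s}]^2=1/9$.

## 5. Conclusion

The univariate LDA decision depends only on the test point and the two sample means. Computing with these three variables proves the expected-error theorem of [5] for every dependence structure in the UGDS model. The same calculation supplies all but one of the covariances needed for the second moment, and the remaining one yields a correction to the published expression.

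## References

1. Basu JP, Odell PL. Effect of intraclass correlation among training samples on the misclassification probabilities of Bayes' procedure. Pattern Recogn. 1974; 6:13–16.
2. McLachlan GJ. Further results on the effect of intraclass correlation among training samples in discriminant analysis. Pattern Recogn. 1976; 8:273–275.
3. Tubbs JD. Effect of autocorrelated training samples on Bayes' probabilities of misclassification. Pattern Recogn. 1980; 12:351–354.
4. Lawoko CRO, McLachlan GJ. Discrimination with autocorrelated observations. Pattern Recogn. 1985; 18:145–149.
5. Zollanvari A, Hua J, Dougherty ER. Analytical study of performance of linear discriminant analysis in stochastic settings. Pattern Recogn. 2013; 46:3017–3029.
6. John S. Errors in discrimination. Ann Math Statist. 1961; 32:1125–1144.
7. Hills M. Allocation rules and their error rates. J Royal Statist Soc Ser B. 1966; 28:1–31.
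8. Zollanvari A, Braga-Neto UM, Dougherty ER. Exact representation of the second-order moments for resubstitution and leave-one-out error estimation for linear discriminant analysis in the univariate heteroskedastic Gaussian model. Pattern Recogn. 2012; 45:908–917.
9. Bleakley K, Ramdas A. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897; 2026.
10. Šidák Z. On multivariate normal probabilities of rectangles: their dependence on correlations. Ann Math Statist. 1968; 39:1425–1434.
11. Das Gupta S, Eaton ML, Olkin I, Perlman M, Savage LJ, Sobel M. Inequalities on the probability content of convex regions for elliptically contoured distributions. Proc Sixth Berkeley Symp Math Statist Probab. 1972; 2:241–265.
12. Sheppard WF. On the application of the theory of error to cases of normal distribution and normal correlation. Phil Trans Royal Soc A. 1899; 192:101–167.

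## Appendix

### Proof of Theorem 1

Fix $i$, let $j=1-i$, and define $Z^i=(U,V)^T$ by

$$
U=X^i_{t_s}-\overline X,\qquad V=\overline X^j-\overline X^i .
$$

By linearity, $Z^i$ is Gaussian with the mean in (5). Both coordinates put nonzero weight on the training points of class $j$, so both have positive variance and are almost surely nonzero. Since $(-1)^iW(X^i_{t_s})=-UV$, taking expectations in (2) gives

$$
E[\varepsilon^i_{t_s}]=P(UV\ge0)=P(Z^i<\mathbf 0)+P(Z^i\ge\mathbf 0),
$$

which proves (4).

Let $x,a,b$ be $X^i_{t_s},\overline X^i,\overline X^j$ minus their means. Then $\operatorname{Var}U$, $\operatorname{Cov}(U,V)$ and $\operatorname{Var}V$ are the expectations of

$$
\begin{aligned}
\big(x-\tfrac{a+b}2\big)^2&=x^2-xa-xb+\tfrac14a^2+\tfrac14b^2+\tfrac12ab,\\
\big(x-\tfrac{a+b}2\big)(b-a)&=-xa+xb+\tfrac12a^2-\tfrac12b^2,\\
(b-a)^2&=a^2+b^2-2ab.
\end{aligned}
$$

The covariance of two averages is the average of the pairwise covariances. Hence $x^2,xa,xb,a^2,b^2,ab$ have expectations $(\sigma^i_s)^2,r_{ii},r_{ij},v_{ii},v_{jj},v_{01}$, and the three lines become (6). ∎

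### Proof of Corollary 2

Negating all the data leaves the error unchanged, so assume $\mu'\ge0$. By Theorem 1, $z_1=z_0$ and $c_1=-c_0$, and $Z^i$ has mean $(-1)^i(\mu'/2,-\mu')^T$. Hence $(-1)^i(U/\sqrt{z_0},-V/\sqrt d)$ has the law of $(h+\xi,\ k-(-1)^i\eta)$, and

$$
1-2E[\varepsilon^i_{t_s}]=E[\operatorname{sgn}(-UV)]=E\big[\operatorname{sgn}(h+\xi)\operatorname{sgn}(k-(-1)^i\eta)\big].
$$

For $u\ge0$ and $|y|\ne u$, the average of $\operatorname{sgn}(u+y)$ and $\operatorname{sgn}(u-y)$ is $\mathbf 1_{\{|y|<u\}}$. Apply this first in averaging over $i$, and then in averaging over the equally distributed pairs $\pm(\xi,\eta)$:

$$
1-2E[\varepsilon_{t_s}]=E\big[\operatorname{sgn}(h+\xi)\mathbf 1_{\{|\eta|<k\}}\big]=P(|\xi|<h,\ |\eta|<k).
$$

This is (7). ∎

### Proof of Lemma 3

Strict increase in $h$ and $k$ follows from positivity of the density. Replacing $\eta$ by $-\eta$ shows that $L$ is even in $\rho$, so let $\rho=\cos\theta$ with $0<\theta\le\pi/2$. We may take

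$$
\xi=R\cos T,\qquad \eta=R\cos(T-\theta),
$$

where $(R,T)$ are the polar coordinates of a standard normal vector in the plane.

Given $R$, the angle $T$ modulo $\pi$ is uniform on a circle of length $\pi$. The conditions $|\xi|<h$ and $|\eta|<k$ define arcs of this circle centered at $\pi/2$ and $\pi/2+\theta$. Their lengths $\ell_1,\ell_2$ do not depend on $\theta$, and their overlap has length

$$
\max\Big\{0,\ \ell_1+\ell_2-\pi,\ \min\big\{\ell_1,\ \ell_2,\ \tfrac12(\ell_1+\ell_2)-\theta\big\}\Big\}.
$$

This is nonincreasing in $\theta$. Averaging over $R$ proves the lemma. ∎

### Proof of Theorem 4

Let $M=(\overline X^0,\overline X^1)^T$. For each class write

$$
X^i_{t_s}=H_i+N_i,\qquad H_i=\mu^i_s+\mathbf r_iC^{-1}(M-E[M]).
$$

The residual $N_i$ is jointly Gaussian with $M$ and uncorrelated with it, hence independent of it. Also, $\operatorname{Cov}(H_i,H_l)=\kappa_{il}$.

Fix $i,l$, and put $X'=H_l+N'$, where $N'$ is a copy of $N_l$ independent of both processes. Then $(X',M)$ has the law of $(X^l_{t_s},M)$. The points $X^i_{t_s}$ and $X'$ are independent given $M$, and their covariance is $\kappa_{il}$.

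Take $U,V$ as in the proof of Theorem 1, and let $U'=X'-\overline X$. Conditional independence gives

$$
E[\varepsilon^i_{t_s}\varepsilon^l_{t_s}]=P(UV\ge0,\ eU'V\ge0).
$$

This is the probability that the coordinates of the Gaussian vector $Z^{il}=(U,V,eU')^T$, which are almost surely nonzero, share a sign. Summing with weights $\alpha^i_{t_s}\alpha^l_{t_s}$ gives (9).

Since $(U,V)$ and $(U',eV)$ have the laws of $Z^i$ and $Z^l$, Theorem 1 supplies every parameter in (10) except $q_{il}=\operatorname{Cov}(U,U')$. Taking variances in $U-U'=X^i_{t_s}-X'$ yields

$$
z_i+z_l-2q_{il}=(\sigma^i_s)^2+(\sigma^l_s)^2-2\kappa_{il},
$$

which is (11). ∎
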